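# The Price of Data-Independent Perturbation in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation based exploration plans in a noisy copy of the estimated environment. Its worst-case guarantees usually require the noise to track the uncertainty of the estimate. We study what happens when the whole sequence of reward perturbations is drawn before any data are seen and is added to the plain empirical MDP. For communicating MDPs with $S$ states, $A$ actions and known bounds on the diameter and the bias span, we construct such a sequence whose regret over $T$ steps is $\tilde O(BS^{3/2}\sqrt{AT})$ plus a lower-order term, where $B$ is the span bound. We then prove a lower bound of $\tilde\Omega(S^{3/2}\sqrt{AT})$ for every noise law, already at logarithmic diameter. It holds for large $S$, $A\ge8$ and polynomially large $T$, when planning is undiscounted and episodes are neither very short nor very long. In this regime, ignoring the data preserves the $\sqrt T$ rate and costs exactly a factor $S$, up to logarithms.

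## 1 Introduction

A simple way to explore in reinforcement learning (RL) is to estimate a model, perturb it, and follow the optimal policy of the result. Xu and Tewari (2019) analyze this recipe in the infinite-horizon setting, motivated by its resemblance to practical rules such as $\epsilon$-greedy. They tilt all transitions toward one random state and obtain a gap-dependent bound for unichain Markov decision processes (MDPs). They leave open the communicating case and more general perturbations.

Their perturbation has the size of a confidence interval, so it still needs a measure of uncertainty. The same holds for optimistic posterior sampling (Agrawal and Jia, 2017) and randomized value functions (Russo, 2019). Much of the appeal of $\epsilon$-greedy is that it needs no such measure, but it can take exponential time to explore (Osband et al., 2016). Random rewards that ignore uncertainty are used in deep RL (Mahankali et al., 2024). We know of no sharp worst-case analysis of them.

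Several results come close. Inverse gap weighting explores bandits without counts (Abe and Long, 1999; Simchi-Levi and Xu, 2022). Its extensions to episodic MDPs compute an exploration design from the estimated model (Foster et al., 2021; Hu et al., 2026). Xu et al. (2024) show that diverse tasks make $\epsilon$-greedy sample-efficient in episodic problems. Dai et al. (2022) use data-independent noise in adversarial MDPs, together with importance-weighted losses and, for unknown transitions, confidence sets.

We consider the plain empirical model, a single trajectory without resets, and reward noise fixed in advance. We prove two results.

1. Rewarding one state-action pair at a time, on a predetermined schedule, gives regret $\tilde O(BS^{3/2}\sqrt{AT})$ in communicating MDPs, up to a lower-order term. The schedule uses $T$ and bounds on the diameter and the span.
2. For large $S$ and $T$ and $A\ge8$, no *regular* schedule (Definition 2.2) improves on $S^{3/2}\sqrt{AT}$ by more than logarithms. The noise may be dense or sparse, have any tails, and be correlated in any way across pairs and episodes.

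At logarithmic diameter, unrestricted algorithms have minimax regret $\tilde\Theta(\sqrt{SAT})$ for large $T$ (Jaksch et al., 2010; Boone and Zhang, 2024; Zamir et al., 2026). The price of data independence is therefore a factor $\tilde\Theta(S)$.

The upper bound borrows its time allocation and its induction over rounds from inverse gap weighting. Its first phase adapts the argument of Kearns and Singh (2002), and it uses a total variance argument in the style of Azar et al. (2017). The lower bound uses the familiar fact that a greedy learner can stay trapped by a low sample mean.

## 2 Background on RL

**RL problem.** An MDP has $S$ states and $A$ actions. Playing a pair $z=(s,a)$ gives a reward in $[0,1]$ with unknown mean $r(z)$, and a next state with unknown law $P_z$. The diameter is the maximum, over two states, of the least expected time needed to go from one to the other. The MDP is communicating if its diameter is finite. We assume that the diameter is at most an integer $D\ge1$.

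The optimal average reward $\lambda^*$ and a bias function $h^*$ solve the optimality equation
$$\lambda^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}.$$
In a communicating MDP with nonnegative rewards a solution exists, and the span of any solution is at most the diameter times the largest reward (Puterman, 1994; Jaksch et al., 2010). Let $B\in[1,D]$ bound the span of $h^*$. The regret from a fixed initial state is $R_T=\sum_{t\le T}(\lambda^*-r_t)$, and the gap of a pair is
$$\Delta(z)=\lambda^*+h^*(s)-r(z)-P_zh^*\ge0.$$

Let $\mathcal O$ be the polytope of stationary distributions $\mu$ on pairs, defined by $\sum_a\mu(s,a)=\sum_z\mu(z)P_z(s)$ for all $s$. Its vertices have at most $S$ nonzero entries. We have $\mu\cdot\Delta=\lambda^*-\mu\cdot r$ on $\mathcal O$. The optimal average reward for any reward vector $r'$ is $\max_{\mu\in\mathcal O}\mu\cdot r'$.

**Definition 2.1.** An *oblivious schedule* is a random sequence $(u_k,H_k,\gamma_k)_{k\ge1}$, independent of the environment. Here $u_k\in\mathbb R^{S\times A}$ is a perturbation, $H_k$ is an episode length with $\sum_kH_k=T$, and $\gamma_k\in(0,1]$ is a discount factor used for planning.

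**Definition 2.2.** Let $Q=(SA)^4$. Episode $k$ is *regular* if $\gamma_k=1$ and $Q\le H_k\le T/Q$. A schedule is *regular* if, almost surely, at most $T/Q$ steps lie outside regular episodes.

For example, average-reward planning with any fixed episode length in $[Q,T/Q]$ is regular. In a regular schedule every episode has length at most $T/Q$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Algorithm

Algorithm 1 is our schedule, and Algorithm 2 turns any schedule into a learner. Each of our perturbations is a spike $\xi\mathbb 1_z$ on a single pair. Within a round, a spike is held for a time inversely proportional to its height.

---
**Algorithm 1** Spike schedule

**Input:** $S,A,T,D,B$, a confidence level $\rho\in(0,1)$ and an integer $K\ge1$.

For a large absolute constant $C_0$, set
$$\iota=10\log\frac{2SAT}{\rho},\qquad \Lambda=C_0B^2S^2\iota,$$
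$$H_0=\lceil4D\log(128DSA)\rceil,\qquad n_0=\lceil C_0\iota S(KDSAH_0)^2\rceil .$$

1. **Probes.** Schedule $1024DS^3A^3n_0$ episodes with length $H_0$ and discount $1-1/(4D)$. Each has $u=64DSA\,\mathbb 1_z$ for a fresh uniformly random pair $z$.
2. **Rounds** $j=0,1,\dots$. Put $\epsilon=2^{-j}$. For each pair $z$ and each $\xi\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$, schedule $K$ episodes with $u=\xi\mathbb 1_z$, discount $1$ and length $\lceil\Lambda/(K\epsilon\xi)\rceil$.

**Output:** this schedule, cut off after $T$ steps.

---
**Algorithm 2** Follow the perturbed empirical MDP

**Input:** an oblivious schedule.

**for** episodes $k=1,2,\dots$ **do**

1. Compute the empirical rewards $\hat r$ and transitions $\hat P$ from all past steps. An unplayed pair is modeled as a self-loop with reward $0$.
2. Plan in $(\hat P,\hat r+u_k)$. If $\gamma_k<1$, take a deterministic $\gamma_k$-discount optimal policy. If $\gamma_k=1$, take a deterministic policy that is greedy for a solution of the optimality equation, or any policy if the model is not communicating.
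3. Execute this policy for $H_k$ steps.

---

Choices left open in step 2 may be made by any rule based on the history. The parameter $K$ only serves to shorten episodes, and $K=1$ is enough for the upper bound.

## 4 Main results

**Theorem 4.1.** *Suppose the MDP has diameter at most $D$ and bias span at most $B$. With probability at least $1-\rho$, Algorithm 2 with the schedule of Algorithm 1 satisfies*
$$R_T\le C\,BS^{3/2}\sqrt{AT\iota}\,\log(2T)+\tilde O(K^2D^6S^6A^5).$$

**Theorem 4.2.** *There are absolute constants $c_1>0$ and $S_0$ with the following property. Let $S\ge S_0$, $A\ge8$ and $T\ge(SA)^{12}$. For every regular oblivious schedule, there is an MDP with diameter at most $\lceil3\log_2S\rceil$ on which Algorithm 2 has*
$$\mathbb E R_T\ge c_1\frac{S^{3/2}\sqrt{AT}}{\log^3S}.$$

**Corollary 4.3.** *Let $S$ be large, $A\ge8$ and $T\ge(SA)^{30}$. Over MDPs with diameter at most $\lceil3\log_2S\rceil$, the minimax expected regret of Algorithm 2 with regular oblivious schedules is $\tilde\Theta(S^{3/2}\sqrt{AT})$.*

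*Proof.* Use Theorem 4.1 with $B=D$, $K=Q$ and $\rho=1/T$. A complete round $j$ lasts at least $SA\Lambda4^j$ steps. Hence episodes in rounds have length at most $4T/(SAK)+1\le T/Q$. The probes and the episodes shorter than $Q$ take $\tilde O((SA)^{14})$ steps in total, which is less than $T/Q$. So the schedule is regular. Theorem 4.2 gives the lower bound. ∎

### 4.1 Proof of Theorem 4.1

The probes make the model roughly correct everywhere. We then show that the estimation error under each stationary distribution is a small fraction of its gap plus $\epsilon$, and that every round halves $\epsilon$.

**Estimation errors.** Let $N(z)$ be the number of plays of $z$ before the current episode. We work on the event that, whenever $N(z)\ge1$,
$$|\hat r(z)-r(z)+(\hat P_z-P_z)h^*|\le2B\sqrt{\frac{\iota}{N(z)}},\qquad |\hat P_z(s')-P_z(s')|\le\sqrt{\frac{2P_z(s')\iota}{N(z)}}+\frac{\iota}{N(z)}.\tag{1}$$
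These are the inequalities of Hoeffding and Bernstein. The choice of $\iota$ covers a union bound over them and over all later uses of concentration. The next lemma is proved in Appendix A.

**Lemma 4.4.** *Outside an event of probability $e^{-\iota}$, if (1) holds, then every pair has $N(z)\ge n_0$ once the probes are complete, and all later empirical models have diameter at most $2D$.*

For $w:\mathcal S\to[0,5D]$ and $z=(s,a)$, define
$$f_w(z)=w(s)-P_zw,\qquad\sigma_w(z)=\frac{\mathrm{Var}_{P_z}(w)}{5D},\qquad b(z)=3B\sqrt{\frac{\iota}{N(z)}}.$$
Center $w$ at $P_zw$, and apply (1) and Cauchy–Schwarz. For $N(z)\ge n_0$ this gives
$$|(\hat P_z-P_z)w|\le\sqrt{\frac{10DS\iota\,\sigma_w(z)}{N(z)}}+\frac{5DS\iota}{N(z)}\le\frac{\sigma_w(z)}{64}+\frac{165DS\iota}{N(z)}\le\frac{\sigma_w(z)}{64}+\sqrt{\frac{\iota}{N(z)}}.\tag{2}$$

Let $\nu(z)$ count the plays of $z$ within an episode. The next lemma, proved in Appendix B, says that $\nu$ behaves like a multiple of a stationary distribution.

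**Lemma 4.5.** *Every $\mu\in\mathcal O$ satisfies $\mu\cdot f_w=0$ and $\mu\cdot\sigma_w\le2\mu\cdot|f_w|$. If $w$ is determined at the start of an episode, then with probability at least $1-3e^{-\iota}$,*
$$|\nu\cdot f_w|\le\nu\cdot\sigma_w/64+CD\iota,\qquad\nu\cdot\sigma_w\le4\nu\cdot|f_w|+CD\iota.$$

**Effect of one spike.** Our induction hypothesis is
$$\mu\cdot b\le(\mu\cdot\Delta+\epsilon)/8\qquad\text{for all }\mu\in\mathcal O.\tag{3}$$

**Lemma 4.6.** *Consider an episode after the probes, with length $H$ and $u=\xi\mathbb 1_z$, where $\epsilon\le\xi\le1$. Suppose that (3) holds at its start. On the events above:*

(i) $\nu\cdot\Delta\le10H\xi+CD\iota$.

(ii) *If $H\epsilon\ge C_0D\iota$, and $\mu\in\mathcal O$ satisfies $\xi\mu(z)\ge16(\mu\cdot\Delta+\epsilon)$, then $\nu(z)\ge H\mu(z)/3$.*

*Proof.* The constants $C$ in this proof do not depend on $C_0$.

We first transfer (3) from $\mu$ to $\nu$. Since $N\ge n_0$, we have $b\le1/8$. By (3), the reward $b+r/8$ has optimal average at most $(\lambda^*+\epsilon)/8$ in the true MDP. Let $v'$ solve its optimality equation, and let $w'$ be $v'-h^*/8$ shifted into $[0,5D]$. Then
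$$\varphi:=b-(\Delta+\epsilon)/8\le f_{w'}.$$
Lemma 4.5 gives $\nu\cdot(f_{w'}-|f_{w'}|/16)\le CD\iota$. The map $x\mapsto x-|x|/16$ is increasing, so the same bound holds for $\varphi$. Using $|\varphi|\le b+(\Delta+\epsilon)/8$, we obtain
$$\nu\cdot b\le(\nu\cdot\Delta+H\epsilon)/4+CD\iota.\tag{4}$$

Now let $(g,v)$ be the solution used by the planner. By Lemma 4.4, $v$ has span at most $4D$. Let $w$ be $v-h^*$ shifted into $[0,5D]$. Write $f=f_w$, $\sigma=\sigma_w$ and $G=g-\lambda^*$. At each pair,
$$\hat r+u+\hat Pv-v-g=u-\Delta-G-f+e,\qquad e:=\hat r-r+(\hat P-P)v.$$
By (1) and (2), $|e|\le b+\sigma/64$. The left side is nonpositive, and it is zero at the pairs played. Therefore
$$f\ge u-\Delta-G-b-\sigma/64\quad\text{at all pairs},\tag{5}$$
$$|f-(u-\Delta-G)|\le b+\sigma/64\quad\text{at the pairs played}.\tag{6}$$

Fix $\mu\in\mathcal O$. Since $\mu\cdot f=0$, the quantity $\mu\cdot|f|$ is twice the mean of the negative part of $f$. Lemma 4.5 and (5) give
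$$\mu\cdot\sigma\le4(\mu\cdot\Delta+G_++\mu\cdot b)+\mu\cdot\sigma/16,$$
so $\mu\cdot\sigma\le8(\mu\cdot\Delta+G_++\mu\cdot b)$. Averaging (5) under $\mu$ and using (3), we get
$$G+G_+/8\ge\xi\mu(z)-2(\mu\cdot\Delta+\epsilon).\tag{7}$$

Next put $X=\xi\nu(z)+\nu\cdot\Delta+H|G|+\nu\cdot b$. Lemma 4.5 and (6) give $\nu\cdot\sigma\le8X+CD\iota$. Sum (6) along the episode and use the bound on $|\nu\cdot f|$. This yields
$$HG+\nu\cdot\Delta\le\xi\nu(z)+\nu\cdot b+X/4+CD\iota.$$
Substituting (4),
$$H\Big(G-\frac{|G|}4\Big)+\frac7{16}\,\nu\cdot\Delta\le\frac54\,\xi\nu(z)+\frac5{16}H\epsilon+CD\iota.\tag{8}$$

Taking an optimal $\mu$ in (7) shows that $G\ge-2\epsilon$. Then (8) and $\nu(z)\le H$ prove (i).

Under the conditions of (ii), (7) gives $G\ge\frac34\xi\mu(z)$. The last two terms of (8) sum to at most $H\epsilon\le H\xi\mu(z)/16$. Hence $\frac12H\xi\mu(z)\le\frac54\xi\nu(z)$, which proves (ii). ∎

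**Each round halves the error.** At the start of round $0$, (3) holds with $\epsilon=1$, because $b\le1/8$. Suppose it holds at the start of the round with parameter $\epsilon$. It then holds throughout that round, since $b$ never increases.

Fix a vertex $\mu$ of $\mathcal O$, and put $y=\mu\cdot\Delta+\epsilon$. We claim that $\mu(z)b(z)\le y/(16S)$ for every $z$ at the end of the round.

If $\mu(z)<32KDy$, the claim follows from $N(z)\ge n_0\ge(1536KDBS)^2\iota$.

Otherwise, the round uses a height $\xi\in[16y/\mu(z),\,32y/\mu(z))$, and $\xi\le1/(KD)$. Each of the $K$ episodes with $u=\xi\mathbb 1_z$ has $H\epsilon\ge\Lambda D\ge C_0D\iota$. Lemma 4.6(ii) gives
$$N(z)\ge\frac{\Lambda\mu(z)}{3\epsilon\xi}\ge\frac{\Lambda\mu(z)^2}{96y^2}.$$
So $\mu(z)b(z)\le30By\sqrt{\iota/\Lambda}\le y/(16S)$, as claimed.

Summing over the at most $S$ pairs in the support of $\mu$ gives $\mu\cdot b\le(\mu\cdot\Delta+\epsilon)/16$. By linearity this holds on all of $\mathcal O$. It implies (3) with $\epsilon/2$.

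**Total regret.** Round $j$ has $(j+1)SAK$ episodes. By Lemma 4.6(i), the gaps in each sum to at most $10\Lambda2^j/K+CD\iota$. The last round $J$ satisfies $J=0$ or $SA\Lambda4^{J-1}\le T$. The gaps in all rounds therefore sum to at most
$$C\sqrt{SA\Lambda T}\log(2T)+CSA\Lambda+CSAKD\iota\log^2(2T).$$
By Azuma's inequality, the regret during the rounds exceeds this sum by at most $CB\sqrt{T\iota}$. The probes last $\tilde O(K^2D^6S^6A^5)$ steps. Theorem 4.1 follows. ∎

### 4.2 Proof of Theorem 4.2

Low regret limits how often the noise can be large. We build an MDP in which noise within this budget cannot repair enough low estimates.

For a small absolute constant $c\in(0,1)$ chosen below, set
$$D=\lceil3\log_2S\rceil,\qquad\ell=\lceil\log_2S\rceil+1,\qquad L=20\ell,\qquad m=\Big\lfloor\frac S{8\ell}\Big\rfloor,$$
$$\delta=\sqrt{\frac{c\,m^3A}{\ell T}},\qquad R=\frac{\delta T}{8\ell}.$$
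Then $R$ has order $S^{3/2}\sqrt{AT}/\log^3S$. Assume, for a contradiction, that the expected regret is at most $R$ on every MDP with diameter at most $D$. The notation $o(\cdot)$ refers to $S\to\infty$ with $c$ fixed, uniformly in $A$ and $T$. In particular, $\delta S=o(1)$ and $D=o(R)$.

We label every instance at random. The states are permuted uniformly, and the actions are permuted uniformly and independently at each state. These labels are independent of the schedule.

**Every pair is tried early.** Call an MDP *redundant* if $\lambda^*\le3/4$, its diameter is at most $D$, and the diameter stays at most $D$ when any one pair is replaced by a self-loop. Call an episode *settled* if every pair has been played before it starts.

**Lemma 4.7.** *In a redundant MDP, the expected number of steps in unsettled episodes is at most $t_0:=8SAR+T/Q$.*

*Proof.* Let $\tau_z\le T$ be the number of steps before $z$ is first played. Replace $z$ by a self-loop with reward $1$. The first $\tau_z$ steps keep their law, and the regret in the new MDP is at least $\sum_{t\le\tau_z}(1-r_t)$. The optimality equation of the original MDP gives $\mathbb E\sum_{t\le\tau_z}r_t\le\frac34\mathbb E\tau_z+D$. Thus $\mathbb E\tau_z\le4(R+D)\le8R$. Sum over $z$ and add the length of one episode. ∎

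**Budget of the noise.** Given $u$, order the states by decreasing $\max_au(s,a)$, breaking ties by label. Call the first $L$ states *top* states, and let $\mathrm{level}(u)$ be the $L$-th value. Define
$$\mathrm{peak}(u)=\max u-\mathrm{level}(u),\qquad\mathrm{range}(u)=\max u-\min u.$$

**Lemma 4.8.** *For $0<x\le1/2$, with sums taken over regular episodes,*
$$\mathbb E\sum_kH_k\mathbb 1\{\mathrm{peak}(u_k)>x\}\le4\Big(\frac Rx+t_0\Big),\qquad\mathbb E\sum_kH_k\mathbb 1\{\mathrm{range}(u_k)>x\}\le3SA\Big(\frac Rx+t_0\Big).$$

*Proof.* Take the integers modulo $S$ as states. At state $i$, two actions lead to $2i$, two lead to $2i+1$, and the other $A-4$ are loops. One loop $z_0$ pays $1/2$, and all other pairs pay $1/2-x$. This MDP is redundant, and each step that does not play $z_0$ has regret $x$.

In a settled episode the empirical model is exact. If the episode is also regular and some loop $z$ has $u_k(z)>u_k(z_0)+x$, then $z_0$ is not greedy. So the regular episodes in which such a loop exists have expected total length at most $R/x+t_0$.

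Now fix $u_k$ and consider the random labels. If $\mathrm{peak}(u_k)>x$, such a loop exists when a fixed maximizer of $u_k$ is a loop and the state of $z_0$ is not top. This has probability at least $1/4$. If $\mathrm{range}(u_k)>x$, it exists when that maximizer is a loop and a fixed minimizer equals $z_0$. This has probability at least $1/(3SA)$. ∎

Lemma 4.8 concerns the schedule alone, so we may use it in any other MDP.

**The hard MDP.** Arrange the states in a tree with root $o$, $\lfloor S/2\rfloor$ leaves and at most two children per node. All leaves have depth between $2$ and $\log_2S+2$. Group $m\ell$ of the leaves into $m$ *chains* of $\ell$ states. The other leaves, at least $S/3$ of them, are *decoys*.

- One action at the root, called *dispatch*, pays $(1-\delta)/2$ and leads to the first state of a uniformly random chain.
- Every other action at an internal node is a *tree move*. It pays $0$ and leads to a fixed child. Each child is reached by at least two actions.
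- At a decoy, two actions return to the root and the rest are loops. All pay $1/2$.
- At a chain state, $A-1$ actions pay $1/2$ and return to the root. The remaining action is *special*. At the first $\ell-1$ states it pays $1/2$ and advances along the chain. At the last state it is an *arm*, which pays a Bernoulli$(1/2+\delta)$ reward and returns to the root.

This MDP is redundant. Dispatching and then pulling the arm shows that
$$\lambda^*\ge\frac12+\frac{\delta}{2(\ell+1)}.\tag{9}$$
A dispatch is profitable only if more than half of the chains are followed to the end.

**Most arms must cross a long low stretch.** Let $\hat r_y$ be the empirical mean of the arm of chain $y$. Call the arm *low* in an episode if $\hat r_y<1/2$ at its start. The next lemma is proved in Appendix C.

**Lemma 4.9.** *There is an absolute constant $c_0>0$ such that the following holds for small $\delta$ and $n=\lceil c_0/\delta^2\rceil$. With probability at least $0.999$, the running mean of i.i.d. Bernoulli$(1/2+\delta)$ variables is below $1/2$ at $n$ consecutive sample sizes, all at most $1/\delta^2$.*

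Draw the rewards of each arm in advance, and call the arm *blocked* if they have this property. Put $n_1=\ell/\delta^2$ and $n_2=1024n_1/m$. Call an arm *mature* once it has been pulled at least $n_1$ times.

For large $S$ we have $T/Q\le\min\{n/2,n_2\}$. Since no episode is longer than $T/Q$, a blocked arm must be pulled at least $n/2$ times while low before it matures.

With probability $1-o(1)$, the following hold at all times:

(a) if dispatch has been played at least $S^2$ times, each of its estimated transition probabilities is at most $2/m$;

(b) every mature arm has $\hat r_y\le1/2+2\delta$;

(c) every arm with at least $n_2$ pulls has $\hat r_y\le1/2+\delta\sqrt m/16$.

Statement (a) follows from a Chernoff bound. For (b) and (c), Hoeffding's maximal inequality says that a running mean exceeds its expectation by $x$ at some sample size at least $i$ with probability at most $e^{-2ix^2}$. Apply it with $x=\delta$ and $x=\delta\sqrt m/32$.

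Call an episode *live* if, at its start, (a)–(c) hold and at most $m/32$ arms are mature. Let $Z$ count the pulls of low arms in live episodes.

**Lemma 4.10.** $\mathbb EZ\le(Cc+o(1))\,m/\delta^2$, *where $C$ does not depend on $c$.*

*Proof.* Note that $m/\delta^2=\ell T/(cm^2A)\ge T/(S^2A)$.

*Discarded pulls.* Discard the episodes that are irregular, unsettled, or have $\mathrm{range}(u_k)>1/S$. By Lemmas 4.7 and 4.8, their expected total length is at most
$$C(S^2A^2R+SAT/Q)=o(m/\delta^2),$$
where we used $T\ge(SA)^{12}$. In each remaining episode the model is communicating, and it is exact except at dispatch and the arms. Let $(g,v)$ be the planner's solution, normalized by $v(o)=0$, and write $u=u_k$.

The policy cannot go from the root to a chain by tree moves. Such a route would close a cycle of length at most $3\ell$ with at least two zero rewards and at most one arm. This would give $g\le1/2-1/(6\ell)+\max u$. But the decoy loops give $g\ge1/2+\min u$, which contradicts $\mathrm{range}(u)\le1/S$.

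Hence all but at most one pull per episode follow a dispatch in the same episode. Discard the exceptions, of which there are at most $T/Q$. Also discard the episodes that start with fewer than $S^2$ past dispatches. They contain at most $S^2+T/Q$ dispatches. Both amounts are $o(m/\delta^2)$.

Consider a remaining live episode whose policy dispatches. Let $Y$ be the set of chains in which the policy takes all $\ell$ special actions. Each $y\in Y$ receives at most $H_k/m$ of the remaining pulls in conditional expectation.

If $y\in Y$ is low, greediness forces its arm to be the strict maximizer of $u$ at its state. Call the latter event $E_y$. Given the schedule, the state labels and the action labels at all other states, $E_y$ has probability at most $1/A$.

We split the low pulls into four cases. In the first three we use only events determined by the schedule and the labels, so their dependence on the history does not matter.

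*Case 1: no decoy captures the noise.* Let $F$ be the event that some top state is a decoy at which a loop maximizes $u$. Reveal the top states one at a time. Each is a decoy with conditional probability at least $1/4$, and a fixed maximizing action there is a loop with probability at least $3/4$. Thus $\mathbb P(F^c)\le(13/16)^L\le S^{-3}$. Using $E_y$ as well, the low pulls made under $F^c$ number at most $T/(AS^3)$ in expectation.

In the other cases $F$ holds. Then $g\ge1/2+\mathrm{level}(u)$, so
$$1/2+u(s,a)-g\le\mathrm{peak}(u)\,\mathbb 1\{s\text{ is top}\}\qquad\text{for all }(s,a).\tag{10}$$

*Case 2: the chain has no top state.* If $y\in Y$ is low and has no top state, then (10) and backward induction give $v<0$ along the whole chain. Returning to the root has continuation value $0$. So the special action must be the strict maximizer of $u$ at each of the $\ell$ states. This has probability at most $A^{-\ell}\le1/(AS^3)$. The case contributes at most $T/(AS^3)$.

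It remains to treat the at most $L$ chains that contain a top state. Expand the optimality equation from the root until the next return to it. By (10) and (a),
$$\frac\delta2\le\mathrm{peak}(u)\,\mathbb 1\{o\text{ is top}\}+\frac{2L}m\,\mathrm{peak}(u)+\frac2m\sum_{y\in Y}\Big(\hat r_y-\frac12\Big)_+.\tag{11}$$

*Case 3: the noise pays for the dispatch.* Suppose one of the first two terms on the right of (11) exceeds $\delta/8$. The root is top with probability $L/S$. Given the schedule and the state labels, the expected number of chains that contain a top state and satisfy $E_y$ is at most $L/A$. By Lemma 4.8, this case contributes at most
$$\frac{4L}{mA}\left[\frac LS\Big(\frac{8R}\delta+t_0\Big)+\frac{16LR}{\delta m}+t_0\right]\le\frac{C\ell T}{m^2A}+o\Big(\frac m{\delta^2}\Big)=(Cc+o(1))\frac m{\delta^2}.$$

*Case 4: the estimates pay for the dispatch.* Otherwise (11) gives $\sum_{y\in Y}(\hat r_y-1/2)_+\ge\delta m/8$. The episode is live, so by (b) mature arms contribute at most $\delta m/16$. By (c), $Y$ therefore contains either an arm with fewer than $n_2$ pulls or at least $\sqrt m$ immature arms.

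In the first situation, each dispatch selects a chain of $Y$ with such an arm with probability at least $1/m$. That arm is then pulled, unless the episode ends first. Over the whole run there are at most $m(n_2+T/Q)+T/Q\le3mn_2$ such selections. So the expected number of these dispatches is at most $3m^2n_2$.

In the second situation, the same argument with probability $1/\sqrt m$ bounds the expected number of dispatches by $3m^{3/2}n_1$.

Each dispatch selects a chain containing a top state with probability at most $L/m$. The case thus contributes at most
$$\frac Lm\big(3m^2n_2+3m^{3/2}n_1\big)\le\frac{C\ell^2\sqrt m}{\delta^2}=o\Big(\frac m{\delta^2}\Big).$$
Adding the four cases and the discarded pulls proves the lemma. ∎

**Regret due to immature arms.** Choose $c$ small and then $S_0$ large, so that $\mathbb EZ\le mn/1280$. By Markov's inequality and Lemma 4.9, with probability at least $1/2$ the following all hold: $Z<mn/128$, at most $m/64$ arms are not blocked, and (a)–(c) are always true.

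On this event, at most $m/32$ arms ever mature. Otherwise, when that number is first exceeded, more than $m/64$ blocked arms are mature, and each has added at least $n/2$ to $Z$.

Let $\tau$ be the first step after which more than $m/32$ arms are mature, or $T$ if there is none. Then $\mathbb E\tau\ge T/2$.

Measure rewards relative to $1/2$. A pull gains $\delta$ in expectation. Up to time $\tau$, a dispatch loses $\delta/2$ and selects the chain of a mature arm with probability at most $1/32$. Entering a chain by a tree move loses $1/2$. These losses pay for all pulls of mature arms, so
$$\mathbb E\sum_{t\le\tau}(r_t-1/2)\le\delta m(n_1+1)=o(\delta T/\ell).$$
The expected regret after $\tau$ is at least $-D$. With (9),
$$\mathbb ER_T\ge\frac{\delta T}{4(\ell+1)}-o\Big(\frac{\delta T}\ell\Big)>R.$$
This is an average over labelings, so some labeling has expected regret above $R$. The contradiction proves Theorem 4.2. ∎

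## 5 Discussion and open problems

A perturbation need not track uncertainty to achieve $\sqrt T$ regret in a communicating MDP. It does, however, lose a factor $S$ under regular schedules. In the hard MDP, decoys absorb dense noise. Sparse noise must pay for a whole dispatch in order to test a few chains, and it cannot tell which states should be rewarded together.

Three questions remain. First, our bounds match in $S$, $A$ and $T$, but we have not determined the dependence on the span, and the lower-order term is not optimized. Second, the lower bound uses both limits on episode length in Definition 2.2. We do not know whether very fast switching or very stale models can beat it. Third, the lower bound concerns additive reward noise on the empirical model. Data-independent perturbations of the transitions, including a count-free version of the one in Xu and Tewari (2019), are not covered.

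## A Proof of Lemma 4.4

By (1), every pair with $N(z)\ge n_0$ has total variation error at most
$$\eta:=2\sqrt{S\iota/n_0}\le\frac1{256DSAH_0}.$$
Consider a probe at whose start (1) holds and the set $U=\{z:N(z)<n_0\}$ is nonempty. Until a pair of $U$ is played, the true and empirical processes can be coupled with failure probability at most $\eta$ per step.

By Markov's inequality, some policy plays a pair of $U$ within $2D+1$ steps with probability at least $1/2$. In the empirical model this probability is at least $1/4$. So some $z\in U$ is played in that time with probability at least $1/(4SA)$.

Suppose the probe draws this $z$. Since $\gamma^{2D}\ge1/2$, the optimal perturbed value is at least $8D$. The reward $\hat r$ accounts for at most $4D$ of it. Hence the planner's policy has an expected discounted count of $z$ of at least $1/(16SA)$ in the model.

That count is at most $4D(p+\gamma^{H_0})$, where $p$ is the model probability of playing $z$ within $H_0$ steps. Since $\gamma^{H_0}\le1/(128DSA)$, we get $p\ge1/(128DSA)$. By the coupling, the true process plays a pair of $U$ with probability at least $p-H_0\eta\ge1/(256DSA)$.

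Each such probe therefore increases $\sum_z\min\{N(z),n_0\}$ with conditional probability at least $1/(256DS^2A^2)$. At most $SAn_0$ increases are possible. Count a probe as a success if it gives an increase, or if $U$ is empty or (1) fails at its start. The number of successes dominates a binomial variable with mean $4SAn_0$. It is thus at least $SAn_0$, except with probability $e^{-SAn_0}\le e^{-\iota}$. This proves the first claim.

For the second claim, fix a target state and let $\theta(s)\in[0,D]$ be the least expected time to reach it from $s$. Away from the target, an optimal action $a$ satisfies
$$\theta(s)=1+P_{s,a}\theta\ge1-D\eta+\hat P_{s,a}\theta\ge\tfrac12+\hat P_{s,a}\theta.$$
So the same policy reaches the target in the empirical model in expected time at most $2D$. ∎

## B Proof of Lemma 4.5

Put $W=5D$. Since $w(s)^2-(P_zw)^2\le2W|f_w(z)|$, we have
$$\sigma_w(z)\le\frac{P_z(w^2)-w(s)^2}W+2|f_w(z)|.\tag{12}$$
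Under a stationary $\mu$, both $f_w$ and the first term on the right have mean zero. This proves the first statement.

We use Freedman's inequality in the form of Beygelzimer et al. (2011). For martingale differences bounded by $W$ in absolute value and a fixed $\alpha\in(0,1/W]$, their sum is at most $\alpha V+\iota/\alpha$ with probability at least $1-e^{-\iota}$. Here $V$ is the sum of the conditional variances.

The sum $\nu\cdot f_w$ is a telescoping term of size at most $W$ plus a martingale with $V=W\nu\cdot\sigma_w$. Taking $\alpha=1/(64W)$, for both signs, gives the first inequality.

The function $w^2/W$ takes values in $[0,W]$ and has variance at most $4W\sigma_w(z)$ under $P_z$. Sum (12) along the episode and take $\alpha=1/(8W)$. This gives
$$\nu\cdot\sigma_w\le\nu\cdot\sigma_w/2+2\nu\cdot|f_w|+9W\iota,$$
which implies the second inequality. ∎

## C Proof of Lemma 4.9

First take fair coins. The running mean is below $1/2$ exactly when the associated simple random walk is negative. The excursions of this walk from zero are i.i.d. with symmetric signs. Their length $\zeta$ satisfies $\mathbb P(\zeta>i)=\Theta(i^{-1/2})$.

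Fix $a\ge1$. Among the first $\lceil a\sqrt n\rceil$ excursions, one is negative and longer than $n$, except with probability $e^{-\Omega(a)}$. Also $\mathbb E\min\{\zeta,a'n\}=O(\sqrt{a'n})$. By Markov's inequality, these excursions have total length above $a'n$ with probability $O(a/\sqrt{a'})$. Choose absolute constants $a$ and then $a'$ so that the two probabilities sum to at most $0.0005$.

By Pinsker's inequality, changing the bias from $0$ to $\delta$ changes the law of the first $a'n$ coins by $O(\delta\sqrt{a'n})$ in total variation. For small $\delta$ this is $O(\sqrt{a'c_0})$. Choose $c_0$ so that it is at most $0.0005$ and $a'n\le1/\delta^2$. ∎
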